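# Replenishment Strategies Beyond Powers of Two in General Production/Distribution Networks with Arbitrary Upper Bounds on Reorder Intervals

Claude

*Autonomous unpublished manuscript*

We study the capacitated model of Federgruen and Zheng (1993): an acyclic network with constant demand rates and an upper bound on each product's reorder interval. Their 6% guarantee requires the bounds to be power-of-two multiples of the base period, and their algorithms list all routes of the network, of which there may be exponentially many.

With arbitrary bounds, power-of-two policies cannot guarantee a cost ratio below $1/\ln 2\approx1.443$. We construct cyclic policies with unequal intervals, each within its bound, that cost at most $\rho<1.3207$ times the standard lower bound. Against that lower bound, $\rho$ is best possible if arbitrary families of routes are admitted, and no constant below $1.2599$ is possible even for serial networks. If the bounds restrict only the cumulative number of orders, as in Federgruen and Zheng's lower bound theorem, we obtain the ratio $1.0202$. For fixed $\varepsilon>0$, both guarantees are attained to within $\varepsilon$ without listing routes. The number of arithmetic operations is nearly linear in the network size times the logarithmic range of the products' natural reorder intervals.

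(*Multistage Lot Sizing; Interval Bounds; Nonstationary Policies; Worst-Case Analysis*)

Limits on the time between replenishments come from shelf lives, storage space and service agreements. Such limits rarely stand in convenient ratios to one another. A planner must then choose between ordering more often than necessary, to keep successive stages in step, and letting material wait between stages that are out of step. This paper determines how much that conflict can cost and gives fast methods for resolving it.

The setting is an acyclic network with $N$ products, $A$ arcs and $R$ routes. Demand rates are constant, deliveries are instantaneous and shortages are forbidden. Product $i$ has a setup cost, a linear holding cost and a bound $b_i$, which may be read in two ways.

(1) *Gap Constraints.* Consecutive orders of product $i$ are at most $b_i$ apart.

(2) *Frequency Constraints.* For every $U>0$, product $i$ is ordered at least $U/b_i$ times in $[0,U)$. This weaker requirement defines the feasible policies in Theorem A2 of Federgruen and Zheng (1993).

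The two readings agree for policies with constant intervals. We do not treat lower bounds on intervals.

Maxwell and Muckstadt (1985) and Roundy (1986) developed the uncapacitated theory, in which power-of-two policies come within 6% of optimality for a fixed base period and within about 2% for a variable one. Federgruen and Zheng (1993) added the bounds $b_i$. They find an optimal power-of-two policy in $O(RN^2)$ operations when the number of distinct intervals is regarded as constant. They first round each $b_i$ down to a power-of-two multiple of the base period. This loses nothing within the power-of-two class, but the 6% guarantee then refers to the rounded bounds. Against the original bounds the cost ratio can approach 2.

Optimizing the base period lowers this ratio to $1/\ln2$. That is the device Roundy (1989) and Teo and Bertsimas (2001) use for resource constraints, and it gives the best earlier guarantee we know for general networks with arbitrary bounds. Segev (2024) went below $1/\ln 2$ for resource-constrained joint replenishment, and Segev (2025) gave an approximation scheme for unconstrained joint replenishment. Those results do not cover multistage networks, where waiting times accumulate along a route.

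We obtain four results.

- Under arbitrary gap constraints, the ratio $1/\ln 2$ falls to an explicit constant $\rho\approx1.32065$ (Theorems 2 and 3).
- This constant is exactly the worst ratio of optimal cost to the standard lower bound over arbitrary route families. For bill-of-materials networks that worst ratio lies between $1.2599$ and $\rho$, and we do not determine it (Theorem 4). These statements concern the lower bound and are not hardness results.
- Under arbitrary frequency constraints, the ratio falls to $1/(\sqrt2\ln2)+\varepsilon$ (Theorem 5). Thus, under Federgruen and Zheng's own definition of feasibility, 6% for special bounds becomes about 2% for all bounds.
- For fixed $\varepsilon$, these policies, and also a $(1+\varepsilon)$-optimal power-of-two policy, are found in $(N+A)L$ operations up to logarithmic factors (Theorems 1, 3, 5 and 6). Here $L$ is the logarithmic range defined in §1.2.

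The first and third results use order epochs that are not confined to a fixed base period.

Several tools are borrowed. Dobson (1987) used unequal lots to obtain feasibility in lot scheduling. Randomizing the base period is due to Teo and Bertsimas (2001), repeated splitting in a fixed proportion to Kakutani (1976), and the point sets of §4 to de Bruijn and Erdős (1949). Our first stage combines a contraction argument resembling that of Cohen and Peng (2015) with an exponential-sum approximation of the kind studied by Beylkin and Monzón (2005).

Section 1 sets up the model. Section 2 develops a two-stage procedure for gap constraints, and §3 constructs the worst cases. Section 4 turns to frequency constraints and power-of-two policies. Two analytic lemmas are proved in the appendices.

## 1. The Model

### 1.1. Policies and Their Costs

An arc $(i,j)$ means that a unit of product $j$ consumes $\lambda_{ij}$ units of product $i$. Product $i$ has setup cost $K_i>0$, external demand rate $d_i'\ge0$ and echelon holding cost rate $h_i\ge0$. Its full holding cost rate and induced demand rate are

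$$h_i'=h_i+\sum_{(j,i)}\lambda_{ji}h_j',\qquad d_i=d_i'+\sum_{(i,j)}\lambda_{ij}d_j .$$

We assume that both are positive and that $N\ge2$. A *route* is a directed path $r=(i_1,\dots,i_m)$ ending at a product with external demand. Its weight is

$$H_r=\tfrac12h_{i_1}\lambda_{i_1i_2}\cdots\lambda_{i_{m-1}i_m}d'_{i_m}.$$

The system starts empty. A *policy* assigns to each product a locally finite set $O_i\subset[0,\infty)$ of order epochs, containing $0$. As in Federgruen and Zheng's formulation, every scheduled order is charged, whatever its size.

Material that meets demand at time $u$ along $r$ must use epochs $u_1\le\dots\le u_m\le u$ with $u_k\in O_{i_k}$. Let $D_r(u)$ be the least possible value of $u-u_1$. Producing everything as late as possible attains these delays on all routes at once. With $n_i(U)=|O_i\cap[0,U)|$, the average cost is therefore

$$C=\limsup_{U\to\infty}\frac1U\Big[\sum_iK_in_i(U)+\sum_r2H_r\int_0^UD_r(u)\,du\Big].\tag{1}$$

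Stock held for demand after $U$ is not charged in (1). Charging it could only raise $C$, and would not affect the policies we construct.

Formula (1) makes sense for any finite family of sequences of distinct products with weights $H_r\ge0$. We call such data a *route system*. It describes separate items moving through shared facilities, where one setup serves every item at a facility. Every network is a route system, but the converse fails.

### 1.2. The Capacitated Model

Let $b_i\in(0,\infty]$ be arbitrary. A policy is *gap feasible* or *frequency feasible* if it meets the corresponding constraints of the introduction. The first property implies the second. Writing $t_r=\max_{i\in r}t_i$, the continuous relaxation is

$$\text{(RCP)}\qquad c^*=\min_{0<\mathbf t\le\mathbf b}c(\mathbf t),\qquad c(\mathbf t)=\sum_i\frac{K_i}{t_i}+\sum_rH_rt_r .$$

A power-of-two policy with intervals $\mathbf T$ costs $c(\mathbf T)$ (Roundy 1986). It is feasible in either sense exactly when $\mathbf T\le\mathbf b$.

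No choice of base period gives such policies a guarantee below $1/\ln 2$. Take $n$ unrelated products with $b_i=K_i=2^{i/n}$, $0\le i<n$, and let the holding costs tend to zero. The optimal cost tends to $n$. Under a feasible power-of-two policy the numbers $b_i/T_i$ are at least 1, and any two differ by a factor of at least $2^{1/n}$. Its cost is thus at least $\sum_i2^{i/n}\sim n/\ln2$.

To state running times, let $e_i=(2K_i/(h_i'd_i))^{1/2}$ be the economic order interval of product $i$ on its own, and put

$$\alpha=\min_i\min(b_i,e_i),\qquad\beta=\sqrt N\max_ie_i,\qquad L=1+\ln(\beta/\alpha).$$

We count arithmetic operations, comparisons, roundings, exponentials and logarithms at unit cost. An algorithm outputs the parameters of a rule that generates the order epochs.

### 1.3. Preliminary Results

Part (a) of the first lemma is Federgruen and Zheng's lower bound. We include a short proof that covers arbitrary bounds and route systems.

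LEMMA 1. *In any route system:*

(a) *every frequency feasible policy costs at least $c^*$;*

(b) *if all products on $r$ order at time $z$, then $2\int_z^{z+\ell}D_r(u)\,du\le\ell^2$ for every $\ell>0$.*

PROOF. (a) Fix $U$ and set $t_i=U/n_i(U)\le b_i$. For $i\in r$, the delay $D_r(u)$ is at least the time since the last order of $i$. The orders of $i$ divide $[0,U)$ into $n_i(U)$ intervals, whose squared lengths sum to at least $Ut_i$. Hence $2\int_0^UD_r\ge Ut_r$, and the bracket in (1) is at least $Uc(\mathbf t)$.

(b) We have $D_r(u)\le u-z$ for $u\ge z$. □

For a set $S$ of products, let $H(S)$ be the total weight of the routes that meet $S$.

LEMMA 2. *In a network, given numbers $w_j$, all $N$ sums $\sum_{r\ni i}H_r\prod_{j\in r}w_j$ can be computed in $O(N+A)$ operations. So can any value $H(S)$. Moreover, $\sum_{r\ni i}H_r=K_i/e_i^2$.*

PROOF. In topological order and its reverse, compute

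$$f_i=h_i+\sum_{(j,i)}\lambda_{ji}w_jf_j,\qquad\hat f_i=d_i'+\sum_{(i,j)}\lambda_{ij}w_j\hat f_j .$$

Cutting each route at $i$ shows that the $i$th sum is $\frac12f_iw_i\hat f_i$. For $\mathbf w=\mathbf 1$ this equals $\frac12h_i'd_i$. The corresponding sum over all routes is $\frac12\sum_ih_iw_i\hat f_i$. To obtain $H(S)$, subtract its value at the indicator of the complement of $S$ from its value at $\mathbf 1$. □

## 2. A Two-Stage Procedure for Gap Constraints

The first stage solves (RCP) approximately without listing routes. The second converts the solution into a schedule.

### The First Stage: A Contraction

Fix $0<\varepsilon\le1/10$, and put $s=1+\lceil(1+\ln N)/\varepsilon\rceil$ and $\kappa=1-1/s$. We replace $t_r$ by $y_r^{1/s}$, where $y_r=\sum_{j\in r}t_j^s$. The optimality conditions then involve

$$V_i(\mathbf t)=\sum_{r\ni i}H_ry_r^{-\kappa}.$$

To evaluate these sums, let $\Omega$ be the set of integer multiples $z$ of $\varepsilon$ with $\varepsilon^2/(N\beta^s)\le e^z\le1/(\varepsilon\alpha^s)$, and define

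$$Q(y)=\varepsilon\sum_{z\in\Omega}\exp(\kappa z-ye^z).$$

**Algorithm RELAX**

*Step 0.* Set $t_i:=\alpha$ for all $i$.

*Step 1.* Compute $\tilde V_i=\sum_{r\ni i}H_rQ(y_r)$ for all $i$. To do so, apply Lemma 2 once for each $z\in\Omega$, with $w_j=\exp(-e^zt_j^s)$.

*Step 2.* Replace each $t_i$ by the point of $[\alpha,\min(b_i,\beta)]$ nearest to $(K_i/\tilde V_i)^{1/(s+1)}$. Stop after $\lceil\frac12(s+1)\ln(L/\varepsilon)\rceil$ executions of this step; until then, return to Step 1.

The next lemma is proved in Appendix 1.

LEMMA 3. *If $\alpha^s\le y\le N\beta^s$, then $e^{-6\varepsilon}\le y^\kappa Q(y)\le e^{6\varepsilon}$.*

THEOREM 1. *For any network and bounds, RELAX returns $\mathbf t\in[\alpha,\beta]^N$ with $\mathbf t\le\mathbf b$ and $c(\mathbf t)\le e^{5\varepsilon}c^*$. The number of operations is*

$$O\big((N+A)\,L\,\varepsilon^{-3}\log^2N\,\log(L/\varepsilon)\big).\tag{2}$$

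PROOF. On the box $\prod_i[\alpha,\min(b_i,\beta)]$, Lemma 2 gives

$$\frac{K_i}{Ne_i^2}\,\beta^{1-s}\le V_i(\mathbf t)\le\frac{K_i}{e_i^2}\,\alpha^{1-s}.$$

Hence $(K_i/V_i)^{1/(s+1)}\in[\alpha,\beta]$, and the map

$$\Theta_i(\mathbf t)=\min\{b_i,(K_i/V_i(\mathbf t))^{1/(s+1)}\}$$

sends the box into itself.

Measure distance by $\max_i|\ln t_i-\ln t_i'|$. Each $V_i$ is nonincreasing and homogeneous of degree $1-s$. Therefore $\Theta$ is a contraction with modulus $(s-1)/(s+1)$. Let $\mathbf t^\circ$ be its fixed point.

The function $c_s(\mathbf t)=\sum_iK_i/t_i+\sum_rH_ry_r^{1/s}$ is convex, with partial derivatives $-K_i/t_i^2+t_i^{s-1}V_i(\mathbf t)$. At $\mathbf t^\circ$ the $i$th derivative is zero, or else it is negative and $t_i^\circ=b_i$. Thus $\mathbf t^\circ$ minimizes $c_s$ over $0<\mathbf t\le\mathbf b$. Since $c\le c_s\le N^{1/s}c$, we get $c(\mathbf t^\circ)\le e^\varepsilon c^*$.

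By Lemma 3, the distance $\delta_k$ from the $k$th iterate to $\mathbf t^\circ$ satisfies

$$\delta_{k+1}\le\frac{(s-1)\delta_k+6\varepsilon}{s+1},\qquad\delta_0\le L .$$

So $\delta_k\le Le^{-2k/(s+1)}+3\varepsilon$, which is at most $4\varepsilon$ at termination. It follows that $c(\mathbf t)\le e^{4\varepsilon}c(\mathbf t^\circ)$. Finally, an iteration takes $O((N+A)|\Omega|)$ operations and $|\Omega|=O(sL/\varepsilon)$, which gives (2). □

### The Second Stage: Uneven Splitting

Write $q=1-p$, $E(p)=-p\ln p-q\ln q$ and $E_2(p)=E(p)/\ln2$. Define

$$\omega=\max_{1/4\le p\le1/2}\frac{E_2(p)-p-\frac12}{4pq-\frac12E_2(p)},\qquad g=\frac{1+\omega/2}{\ln2},\qquad\rho=\frac g{1+\omega},\tag{3}$$

and let $p^*$ attain the maximum. The value at $p=0.3$ shows that $\omega>0.20355$, and hence $\rho<1.3207$. Numerically, $p^*\approx0.304$, $\omega\approx0.20365$ and $\rho\approx1.32065$.

We use two rules. Rule I has $(\nu,p)=(1,\frac12)$, and Rule II has $(\nu,p)=(2,p^*)$.

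**Procedure SPLIT** (given $\mathbf t$, a rule and a cycle length $\Lambda$)

*Step 1.* For $\tau>0$, form a partition $P(\tau)$ of $[0,\Lambda)$. Begin with a single cell. Split any cell longer than $\nu\tau$ into left and right parts in the proportion $p:q$, and repeat until no such cell remains.

*Step 2.* In each cell of $P(t_i)$, of length $\ell$ say, give product $i$ exactly $\lceil\ell/t_i\rceil$ equally spaced orders, the first at the left endpoint. Repeat the schedule with period $\Lambda$.

Rule I produces a power-of-two policy. Under Rule II a product orders at the start of each of its cells, and also at the midpoint when its bound $t_i$ requires it. The midpoint orders need not be shared with other products.

THEOREM 2. *For any route system and any $\mathbf t>0$, some rule and some $\Lambda$ yield a policy that costs at most $\rho\,c(\mathbf t)$ and in which consecutive orders of each product $i$ are at most $t_i$ apart. In particular, some gap feasible policy costs at most $\rho c^*$.*

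PROOF. The gap property is immediate from Step 2. The partition $P(\tau)$ coarsens as $\tau$ grows, so all products on $r$ order at the start of each cell of $P(t_r)$. By Lemma 1(b) the cost is at most

$$\bar C(\Lambda)=\frac1\Lambda\Big[\sum_iK_i\sum_{\ell\in P(t_i)}\lceil\ell/t_i\rceil+\sum_rH_r\sum_{\ell\in P(t_r)}\ell^2\Big],\tag{4}$$

where the inner sums run over cell lengths.

We choose $\Lambda$ at random, using the equilibrium distribution of renewal theory. Let $X$ equal $\ln(1/p)$ with probability $p$ and $\ln(1/q)$ with probability $q$. Its mean is $E(p)$. Let $Y_0$ have density $\Pr(X>y)/E(p)$ on $y\ge0$, and put $\Lambda=\nu t_{\max}e^{-Y_0}$, where $t_{\max}=\max_it_i$.

Pick $u$ uniformly in $[0,\Lambda)$. Let $\ell_n$ be the length of the cell containing $u$ after $n$ generations of splitting. Then

$$Y_n:=\ln(\nu t_{\max}/\ell_n)=Y_0+X_1+\dots+X_n,$$

where the $X_k$ are copies of $X$, independent of each other and of $Y_0$. The density of $Y_n$ at $y$ is

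$$\Pr(X_1+\dots+X_n\le y<X_1+\dots+X_{n+1})/E(p).$$

These densities sum to $1/E(p)$ on $y\ge0$.

For $\tau\le t_{\max}$, the cell of $P(\tau)$ containing $u$ corresponds to the first $n$ with $Y_n\ge z:=\ln(t_{\max}/\tau)$. Separating $n=0$ from $n\ge1$, the excess $Y_n-z$ has density

$$\frac{\Pr(X>z+y)+\Pr(y<X\le z+y)}{E(p)}=\frac{\Pr(X>y)}{E(p)}.$$

Consequently the ratio $x=\ell/\tau$ for that cell has a density that does not depend on $\tau$:

$$\frac{p\,\mathbf 1\{\nu p<x\le\nu\}+q\,\mathbf 1\{\nu q<x\le\nu\}}{xE(p)}.$$

Let $\sigma=\mathbb E[\lceil x\rceil/x]$ and $\eta=\mathbb E[x]$, and put $c_K=\sum_iK_i/t_i$ and $c_H=\sum_rH_rt_r$. Since $u$ falls in a cell with probability $\ell/\Lambda$, (4) gives $\mathbb E\bar C=\sigma c_K+\eta c_H$. Integration yields

$$\text{Rule I: }\ \sigma=\frac1{\ln2},\ \ \eta=\frac1{2\ln2};\qquad\text{Rule II: }\ \sigma=\frac{p+\frac12}{E(p)},\ \ \eta=\frac{4pq}{E(p)}.$$

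By (3), both rules satisfy $\sigma+\omega\eta=g$. Therefore

$$\mathbb E\bar C-\rho\,c(\mathbf t)=\frac{(\eta-\sigma)(c_H-\omega c_K)}{1+\omega}.$$

Under Rule I, $\eta<\sigma$. Under Rule II, $\eta\ge\sigma$, because $4pq\ge p+\frac12$ on $[\frac14,\frac12]$. Use Rule I if $c_H\ge\omega c_K$ and Rule II otherwise. Then $\mathbb E\bar C\le\rho\,c(\mathbf t)$, so some $\Lambda$ has the required property. □

### Complexity of the Two-Stage Procedure

THEOREM 3. *For any network, any bounds and $0<\varepsilon\le1/10$, a gap feasible policy of cost at most $(\rho+\varepsilon)c^*$ can be found deterministically. The number of operations is (2) plus a polynomial in $L/\varepsilon$.*

PROOF. Run RELAX and round each $t_i$ down to an integer power of $1+\varepsilon$. This multiplies $c(\mathbf t)$ by at most $1+\varepsilon$ and leaves $J=O(L/\varepsilon)$ distinct values. The total weight of the routes with a given value of $t_r$ is a difference of two values of $H(\cdot)$. By Lemma 2, the terms of (4) can be grouped by value in $O((N+A)J)$ operations.

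Every cell has length $\Lambda p^jq^k$ with $j+k=O(L)$. The range of $\Lambda$ therefore divides into $O(JL^2)$ intervals within which no splitting decision and no ceiling changes. On each, $\bar C$ has the form $a/\Lambda+a'\Lambda$. The coefficients are found by counting the cells of each type $(j,k)$ recursively.

Minimize this expression over the closure of each interval, keeping that interval's decisions. Feasibility and the cost bound extend to the endpoints by continuity. The best value found is at most $\mathbb E\bar C\le\rho(1+\varepsilon)e^{5\varepsilon}c^*$. Replacing $\varepsilon$ by a suitable constant fraction of itself completes the proof. □

## 3. Worst-Case Systems Based on a Subadditive Potential

We now bound the cost of all gap feasible policies from below, cyclic or not. The construction uses routes so long that nearly all consecutive stages must be in step.

Fix a finite set $I$ of positive integers, weights $H_k\ge0$ for $k\in I$, and positive integers $B$ and $M$. The *layered system* has products $(j,k)$ for $1\le j\le M$ and $k\in I$. Product $(j,k)$ has setup cost $1/M$ and bound $k$. Route $r_k$ has weight $H_k$ and visits all products $(j,l)$ with $l\le k$, in lexicographic order.

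Let $v$ be the minimum of

$$\frac1B\sum_{k\in I}\ \sum_{\ell\in P_k}\big(\lceil\ell/k\rceil+H_k\ell^2\big)\tag{5}$$

over all families of partitions $P_k$ of $[0,B)$ into intervals with integer endpoints, where $P_k$ coarsens as $k$ grows.

LEMMA 4. *The cost $C$ of any gap feasible policy for the layered system satisfies*

$$\Big(1+\frac BM\Big)\Big(C+2\sum_kH_k+\frac{|I|}B\Big)\ge v .$$

PROOF. Round every order epoch down to an integer. The bounds are integers, so they still hold. Rounding preserves the weak order of epochs, so each delay grows by at most 1. Next, let every product also order at all multiples of $B$. Over horizons divisible by $B$, the two changes raise the average cost by at most $2\sum_kH_k+|I|/B$.

For the new policy let $Z_{jk}=\bigcap_{l\le k}O_{(j,l)}$. Let $a_{jk}(u)\le B$ be the time at $u$ since the last point of $Z_{jk}$.

Consider a chain of epochs attaining $D=D_{r_k}(u)$. The epochs are nondecreasing integers in $[u-D,u]$, so at most $D$ layers use more than one epoch. In every other layer $j$, the single epoch used belongs to $Z_{jk}$, and $a_{jk}(u)\le D$. Thus

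$$\frac1M\sum_ja_{jk}(u)\le\Big(1+\frac BM\Big)D_{r_k}(u).$$

For fixed $j$, the sets $Z_{jk}$ divide each block $[nB,(n+1)B)$ into partitions admissible in (5). In a cell of length $\ell$, product $(j,k)$ orders at least $\lceil\ell/k\rceil$ times, and $2\int a_{jk}=\ell^2$. Averaging over layers and blocks gives the claim. □

To bound (5) we use the continuous function

$$W(x)=\lceil x\rceil-x\sum_{k=1}^{\lceil x\rceil-1}\frac1k-\omega x^2+gx\ln x,\qquad x>0 .$$

It is chosen so that, for nonintegral $x$,

$$W(x)-xW'(x)=\lceil x\rceil+\omega x^2-gx.\tag{6}$$

The next lemma is proved in Appendix 2. Its second assertion expresses that no way of splitting a cell improves on Rules I and II.

LEMMA 5. *We have $1/5<\omega\le2/9$, and $W(x+y)\le W(x)+W(y)$ for all $x,y>0$.*

THEOREM 4. *Let $C^*$ be the infimum of the costs of gap feasible policies.*

(a) *The supremum of $C^*/c^*$ over all route systems equals $\rho$.*

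(b) *Its supremum over serial networks is at least $13/(2+12\ln2)>1.2599$.*

PROOF. (a) Theorem 2 gives the upper bound. For the lower bound, take $I=\{1,\dots,n\}$, $B=n$ and $M=n^2$. Let $H_k=\omega/(k(k+1))$ for $k<n$, and $H_n=2/n$. Then

$$c^*\le c(\mathbf b)\le(1+\omega)(1+\ln n)+2 .$$

For a partition $P$ put $\Psi(P,\tau)=\sum_{\ell\in P}\tau W(\ell/\tau)$. The derivative of $\tau W(\ell/\tau)$ in $\tau$ is (6) evaluated at $x=\ell/\tau$. Integrating over $k\le\tau\le k+1$ gives

$$\sum_{\ell\in P_k}\Big(\lceil\ell/k\rceil+\frac{\omega\ell^2}{k(k+1)}\Big)\ge gB\ln\frac{k+1}k+\Psi(P_k,k+1)-\Psi(P_k,k).\tag{7}$$

By Lemma 5, $\Psi(P_k,k+1)\ge\Psi(P_{k+1},k+1)$ for $k<n$. The right sides of (7) therefore sum to at least

$$gB\ln(n+1)+\Psi(P_n,n+1)-\Psi(P_1,1).$$

Cell lengths are integers, so Lemma 5 also gives $\Psi(P_1,1)\le BW(1)\le B$. Next, $\lceil x\rceil+gx\ln x\ge1-g/e>0$, and the harmonic sum in $W$ is at most $x$. Hence $W(x)\ge-(1+\omega)x^2$, and

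$$\Psi(P_n,n+1)\ge-\frac{1+\omega}{n+1}\sum_{\ell\in P_n}\ell^2 .$$

This term is covered by the part of $H_n$ not used in (7), since $2/n-\omega/(n(n+1))\ge(1+\omega)/(n+1)$.

We conclude that $v\ge g\ln(n+1)-1$. Lemma 4 now gives $C^*\ge g\ln n-O(1)$. Letting $n\to\infty$ yields the ratio $g/(1+\omega)=\rho$.

(b) Take $I=\{n,\dots,2n-1\}$, $B=n^2$ and $M=n^3$. Let $H_{2n-1}=1/(12n)$ and set the other weights to zero. The one remaining route is a serial network with demand at its last stage and the same full holding cost at every stage. Here $c^*\le\ln2+\frac16+o(1)$.

Refining a partition cannot reduce a sum of ceilings, so we may take all $P_k$ in (5) equal to $P_{2n-1}$. We also have $\sum_{k\in I}\lceil\ell/k\rceil\ge\int_n^{2n}\lceil\ell/\tau\rceil\,d\tau$. A cell of length $\ell=2nx$ thus contributes at least $\ell(\phi(x)+x/6)$, where $\phi(x)=\int_x^{2x}\lceil z\rceil z^{-2}dz$. Direct integration gives:

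| $x$ | $(0,\frac12]$ | $[\frac12,1]$ | $[1,\frac32]$ | $[\frac32,2]$ | $[2,\frac52]$ | $[\frac52,\infty)$ |
|---|---|---|---|---|---|---|
| $\phi(x)$ | $\frac1{2x}$ | $1$ | $\frac12+\frac1{2x}$ | $\frac56$ | $\frac7{12}+\frac1{2x}$ | at least $\ln2$ |

On each range $\phi(x)+x/6\ge13/12$. By Lemma 4, $C^*\ge13/12-o(1)$, and (b) follows. □

## 4. Algorithms for Frequency Constraints and for Power-of-Two Policies

Under frequency constraints, short intervals may compensate for long ones. This allows products with arbitrary order frequencies to share their epochs. Let $\gamma=1/(\sqrt2\ln2)<1.0202$.

THEOREM 5. *For any network, any bounds and $0<\varepsilon\le1/10$, a frequency feasible policy of cost at most $(\gamma+\varepsilon)c^*$ can be found within the operation bound (2). The policy is cyclic apart from finitely many initial orders, and no gap of product $i$ exceeds $\sqrt2\,b_i$.*

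PROOF. Let $Z_n=\{\log_2k\bmod1:\ n\le k<2n\}$. This set has $n$ points and contains $0$. We have $Z_n\subset Z_{n+1}$, because $n$ and $2n$ give the same point. The circular gaps of $Z_n$ are $\log_2(1+1/k)$ for $n\le k<2n$. By the Cauchy–Schwarz inequality, $\ln^2(1+1/k)\le1/(k(k+1))$. The squared gaps therefore sum to at most $1/(2n\ln^22)=\gamma^2/n$.

Take $\mathbf t$ from RELAX, and put $\Lambda=t_{\max}/\varepsilon$ and $m_i=\lceil\gamma\Lambda/t_i\rceil$. Product $i$ orders at the points of $\Lambda Z_{m_i}$, repeated with period $\Lambda$. Its setup cost rate is at most $(\gamma+\varepsilon)K_i/t_i$. Its gaps are at most $\Lambda/(m_i\ln2)\le\sqrt2\,t_i$.

All products on a route $r$ share the epochs $\Lambda Z_m$, where $m=\min_{i\in r}m_i\ge\gamma\Lambda/t_r$. By Lemma 1(b), the route's cost rate is at most $H_r\gamma^2\Lambda/m\le\gamma H_rt_r$. The total is thus at most $(\gamma+\varepsilon)c(\mathbf t)$.

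Finally, add $m_i$ further orders of product $i$ in $(0,t_i)$, once only. This does not raise the long-run cost. For $U\le t_i$ we have $n_i(U)\ge1\ge U/b_i$. For $U>t_i$ we have $n_i(U)\ge m_i(\lfloor U/\Lambda\rfloor+1)\ge U/b_i$. Rescaling $\varepsilon$ completes the proof. □

We close with the optimization problem that Federgruen and Zheng solve by listing routes. The decomposition by thresholds used below underlies their direct algorithm; see also Hochbaum and Queyranne (2003). Part (a) is a routine consequence of that decomposition and Lemma 2, in the spirit of the submodular methods of Federgruen and Zheng (1995). Part (b) rests on Theorem 1.

THEOREM 6. *Fix a network, its bounds and a base period.*

(a) *An optimal power-of-two policy is obtained from $O(L)$ submodular minimizations on at most $N$ elements, with $O(N+A)$ operations per function value. It can therefore be found in polynomial time (Schrijver 2000).*

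(b) *For $0<\delta\le1/4$, a feasible power-of-two policy within a factor $(1+\delta)^3$ of the best one can be found within the operation bound (2), with $\varepsilon=\delta^2$.*

PROOF. Take the base period as the time unit and round each finite $b_i$ down to a power of two. This preserves the feasible power-of-two policies and changes $L$ by less than 1. In this proof $c^*$ refers to the rounded bounds.

Call $S$ *admissible at* $\tau$ if $b_i>\tau$ for all $i\in S$. Let $\mu(\tau)$ be the minimum, over admissible sets, of the submodular function

$$F_\tau(S)=H(S)+\tau^{-2}\sum_{i\notin S}K_i .$$

Every feasible $\mathbf t$ satisfies $c(\mathbf t)=\int_0^\infty F_\tau(\{i:t_i>\tau\})\,d\tau$.

Let $S$ and $S'$ be minimizers at $\tau<\tau'$. Then $S\cup S'$ is admissible at $\tau$ and $S\cap S'$ at $\tau'$, so

$$0\le F_\tau(S\cup S')-F_\tau(S)\le F_\tau(S')-F_\tau(S\cap S')\le-\big(\tau^{-2}-(\tau')^{-2}\big)\sum_{i\in S'\setminus S}K_i .$$

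Hence $S'\subseteq S$. By Lemma 2, the minimizer contains every product for $\tau<\alpha$. It is empty for $\tau>\beta$, since $H(S)\ge N^{-1}\sum_{i\in S}K_i/e_i^2$. Apart from finitely many $\tau$, the minimizers are thus the level sets of a feasible vector, and $c^*=\int_0^\infty\mu$.

(a) Admissibility is constant on each interval $[2^k,2^{k+1})$. For a power-of-two vector, integration over these intervals gives

$$c(\mathbf T)=\sum_k2^kF_{\sqrt2\,2^k}(\{i:T_i>2^k\}).$$

The minimizers at the points $\sqrt2\,2^k$ are nested, so they define an optimal policy, of cost $c_2=\sum_k2^k\mu(\sqrt2\,2^k)$. Only $O(L)$ of these points lie in $[\alpha,\beta]$.

(b) Run RELAX with accuracy a small constant times $\delta^2$, and round down to integer powers of $2^{1/J}$ for a suitable integer $J=O(\delta^{-2})$. This gives a feasible $\mathbf t$ with $c(\mathbf t)\le(1+\delta^2)c^*$.

For $\theta$ uniform on $[\sqrt2,\sqrt2(1+\delta)]$, let $T_i^\theta$ be the least power of two with $\theta T_i^\theta\ge t_i$. Then $\mathbf T^\theta\le\mathbf b$. Put

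$$G(\tau)=F_\tau(\{i:t_i>\tau\})-\mu(\tau)\ge0,$$

so that $\int G\le\delta^2c^*$. We have $F_{\sqrt2\,2^k}\le(1+\delta)^2F_{\theta2^k}$ and $\mu(\theta2^k)\le\mu(\sqrt2\,2^k)$. Moreover, the ranges of $\theta2^k$ are disjoint for different $k$. Therefore

$$\mathbb E\,c(\mathbf T^\theta)\le(1+\delta)^2\Big(c_2+\mathbb E\sum_k2^kG(\theta2^k)\Big)\le(1+\delta)^2\Big(c_2+\frac1\delta\int G\Big)\le(1+\delta)^3c_2 .$$

There are at most $J+1$ distinct vectors $\mathbf T^\theta$. Evaluate each from $O(L)$ values of $H(\cdot)$ and keep the cheapest. □

## Appendix 1. Proof of Lemma 3

The function $z\mapsto\exp(\kappa z-ye^z)$ is unimodal and bounded by $y^{-\kappa}$. Both properties persist when it is set to zero outside the interval defining $\Omega$. Its superlevel sets are then intervals, so its integral differs from $Q(y)$ by at most $\varepsilon y^{-\kappa}$.

Substituting $w=ye^z$ turns that integral into $y^{-\kappa}\int w^{\kappa-1}e^{-w}dw$, taken over a range that contains $[\varepsilon^2,1/\varepsilon]$. The integral over $(0,\infty)$ is $\Gamma(\kappa)\in[1,1/\kappa]\subseteq[1,1+\varepsilon]$. Since $\kappa\ge\frac12$, the omitted parts total at most $\varepsilon^{2\kappa}/\kappa+e^{-1/\varepsilon}\le3\varepsilon$. Thus

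$$1-4\varepsilon\le y^\kappa Q(y)\le1+2\varepsilon,$$

which implies the claim for $\varepsilon\le1/10$. □

## Appendix 2. Proof of Lemma 5

*Bounds on the constants.* We saw after (3) that $\omega>1/5$. Put $a=\frac12-p$. Pinsker's inequality gives $E_2(p)\le1-2a^2/\ln2\le1-2.88a^2$. The denominator in (3) is positive, and the ratio is at most $2/9$ exactly when $10E_2(p)\le11-9a-8a^2$. This holds because $20.8a^2-9a+1$ has negative discriminant. Hence $\omega\le2/9$ and $1.5<g<1.61$.

The ratio in (3) is below $0.18$ at $p=\frac14$ and is zero at $p=\frac12$. So $p^*$ is an interior point.

It remains to show that $\Delta(x,y)=W(x)+W(y)-W(x+y)$ is nonnegative. Write $z=x+y$, $x=pz$ and $y=qz$. By symmetry we may take $p\le\frac12$ whenever convenient.

*The cases $z=1,2,3$.* For these values, $2\omega z^2pq-gzE(p)$ is convex in $p$, since its second derivative is at least $4z(g-\omega z)>0$. It is also symmetric about $p=\frac12$, where it is therefore least.

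If $z=1$, then $\Delta=1+2\omega pq-gE(p)\ge1+\omega/2-g\ln2=0$.

If $z=2$, then $\Delta=2[p+\frac12+4\omega pq-gE(p)]$. By (3) this is nonnegative on $[\frac14,\frac12]$ and vanishes at the interior point $p^*$. By convexity it is nonnegative for all $p$.

If $z=3$ and $p\ge\frac13$, then $\Delta=\frac52+18\omega pq-3gE(p)\ge3\omega-\frac12>0$.

If $z=3$ and $p\le\frac13$, then $\Delta=1+\frac92p+18\omega pq-3gE(p)$. The tangent to this convex function at $p=\frac15$ has slope $7.8\omega-1.5>0$. The tangent's value at $p=0$ is

$$1+0.72\,\omega-(3+1.5\,\omega)\log_2\tfrac54,$$

which is positive because $\log_2\frac54<\frac13$. So $\Delta>0$.

*All $z\le3$.* Fix $p$ and let $\chi(z)=\lceil pz\rceil+\lceil qz\rceil-\lceil z\rceil\in\{0,1\}$. By (6), except at isolated points,

$$\frac d{dz}\,\frac{\Delta(pz,qz)}z=2\omega pq-\frac{\chi(z)}{z^2}.\tag{8}$$

For $z\le3$ we have $2\omega pq\le\frac19\le z^{-2}$. Thus $\Delta/z$ increases where $\chi=0$ and is nonincreasing where $\chi=1$.

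On $(0,1]$ we have $\chi=1$, so the minimum is at $z=1$. On each of $(1,2]$ and $(2,3]$, $\chi$ is nondecreasing, so the minimum over the closed interval is at an endpoint. Hence $\Delta\ge0$ for $z\le3$.

If $3<z<4$ and $\chi(z)=0$, then $\chi=0$ on all of $(3,z]$. By (8), $\Delta\ge0$ in this case as well.

*Reduction to these cases.* We have

$$\Delta(x,y+1)-\Delta(x,y)=\int_y^{x+y}\psi(\xi)\,d\xi,$$

where

$$\psi(\xi)=W'(\xi)-W'(\xi+1)=2\omega+\frac1{\lceil\xi\rceil}-g\ln\Big(1+\frac1\xi\Big).$$

The function $\psi$ is positive for $\xi>2$. On $(2,3]$, $(3,4]$ and $(4,\infty)$ respectively, this follows from

$$g\ln\tfrac32<0.4+\tfrac13,\qquad g\ln\tfrac43<0.4+\tfrac14,\qquad g\ln\tfrac54<0.4 .$$

On $(1,2]$ it is increasing, with integral $2\omega+\frac12-g\ln\frac{27}{16}>0$. Hence $\int_y^2\psi\ge0$ for $1\le y\le2$. It follows that $\Delta(x,y+1)\ge\Delta(x,y)$ if $y\ge2$, and also if $x,y\ge1$.

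We may therefore subtract 1 from a coordinate without increasing $\Delta$ whenever that coordinate is at least 3, or it is at least 2 and the other is at least 1. When no such step remains, either both coordinates are below 2, or one is below 1 and the other below 3. In both situations $z<4$. If also $z>3$, then $\lceil x\rceil+\lceil y\rceil=4$, so $\chi(z)=0$. All these cases were settled above. □
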